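# Rapid Mixing Costs One Bit in Finite-Memory Estimation of a Probability

Claude

*Autonomous unpublished manuscript*

*Abstract*—A coin of unknown bias $p$ (with $0<p<1$ and $q=1-p$) is tossed indefinitely, and the outcomes are read by a time-invariant probabilistic machine with $n\ge 2$ states. Leighton and Rivest showed that any such machine can be replaced by a linear one (a counter) with no more states and no larger long-run mean-square error at any $p$. That counter may take arbitrarily long to approach its limit. It is shown here that there is always a probabilistic counter with at most $2n-2$ states, no larger error at any $p$, and mixing time at most $256(n-1)^2/\min(p,q)$, where mixing is measured from the worst initial state. Both bounds are optimal in the worst case. With $2n-3$ states the mixing time cannot be bounded in terms of $n$, even for nonlinear machines and $0.1\le p\le 0.9$, and no number of states improves the order of the time bound. For three-letter inputs the cost is much higher: $\Theta(n^2)$ states are sufficient, and sometimes necessary, for mixing time $O(n^6/r^4)$ at every distribution, where $r$ is the least letter probability. The constructions multiply the polynomial of the Markov chain tree theorem by a log-concave envelope of itself.

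## I. Introduction

Suppose that $X_1,X_2,\dots$ are independent tosses of a coin, equal to 1 with probability $p$ and to 0 with probability $q=1-p$, where $0<p<1$ is unknown. A *finite-state estimator* (FSE), in the sense of Leighton and Rivest [11], has $n$ states, a start state, an estimate $\eta_j$ for each state $j$, and probabilities $\tau_{ijc}$ of passing from state $i$ to state $j$ on input $c$. Its successive states form a Markov chain with a transition matrix $P$ that depends on $p$. If $\pi=\pi^p$ is the long-run average distribution of this chain, the mean-square error of the FSE is

$$\sigma^2(p)=\sum_j \pi_j(\eta_j-p)^2 .$$

One FSE *dominates* another if its mean-square error is no larger at any $p$. An FSE is *linear* if its states can be arranged on a line so that it moves only between neighbors.

Leighton and Rivest proved that linear FSE's are universal: every FSE is dominated by a linear one with the same number of states. This is a statement about the long run, and we ask how long that run must be. Define the *mixing time* $T(p)$ to be the least $t\ge1$ such that

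$$\|P^t(i,\cdot)-\pi\|\le \tfrac14\qquad\text{for every state } i,$$

where the norm is total variation distance. Put $T(p)=\infty$ if there is no such $t$. After $sT(p)$ steps the distance is at most $2^{-s}$. If the estimates lie in $[0,1]$, the expected square error is then at most $\sigma^2(p)+2^{-s}$.

As an example, take a counter on $\{0,\dots,n-1\}$, $n\geq 3$, that moves up on ones and down on zeros, but leaves an end state only with a small probability $\delta$. This is the machine of Hellman and Cover [10]. As $\delta\to0$, it spends nearly all its time at the two ends, with odds $(p/q)^{n-1}$ between them. Meanwhile $T(1/2)\to\infty$. The construction of [11] does not help, since the machine is already linear.

In this example the remedy is easy. An ordinary saturating counter with $2n-2$ states has exactly the odds $(p/q)^{n-1}$ between its upper and lower halves, and it has no bottleneck. A general FSE, however, can have bottlenecks of different sizes at many values of $p$, and a single replacement must remove all of them without increasing the error anywhere.

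In this paper we show that the same number of states always suffices. Every FSE with $n\ge2$ states is dominated by a linear FSE that has at most $2n-2$ states and satisfies

$$T(p)\le \frac{256(n-1)^2}{\min(p,q)}\qquad\text{for all }p .$$

The bound does not depend on the transition probabilities of the original machine. In fact, the new machine reproduces the long-run distribution of the old one exactly, so the conclusion is not tied to square error. One additional bit of memory thus removes any need for slow convergence.

We also show that the bit cannot be saved. With $2n-3$ states, the mixing time of a dominating FSE, linear or not, admits no bound in terms of $n$ on $[0.1,0.9]$. With $(2-c)n$ states, for fixed $c>0$, it can be forced to be exponential in $n$ somewhere on $[1/4,3/4]$, even if the error may increase by a constant factor. The order $n^2/\min(p,q)$ is also optimal in the worst case.

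Coins turn out to be special. For every fixed alphabet, polynomially many states give a mixing time polynomial in $n$ and in $1/r$, where $r$ is the least letter probability. For three letters, however, a bound $O(n^6/r^4)$ at every distribution costs $\Theta(n^2)$ states in the worst case. The number of bits doubles instead of increasing by one.

The closest earlier construction is that of Morina, Łatuszyński, Nayar, and Wendland [13]. They use a counter to generate outcomes whose probabilities are rational functions of $p$, and they speed it up by multiplying numerators and denominator by a power of $p+q$. The power they need, and their time bounds, depend on the coefficients. We keep their idea of a common multiplier but choose a different one. As a by-product, their coin problem is solved with a number of tosses that is bounded in terms of the degree and $p$ alone.

Section II collects the facts about Markov chains that we use. The fast linear FSE is built in Section III, and the two lower bounds for coins are proved in Section IV. Section V treats larger alphabets. Section VI discusses related work and open questions. The Appendix proves a standard estimate for mixing times.

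## II. Background on Markov Chains

In this section the input may come from any alphabet of $k\ge2$ letters, and $p$ denotes the vector of letter probabilities $p_c>0$. For a coin we identify $p$ with $(p,q)$. Throughout the paper,

$$r=\min_c p_c .$$

Each entry $P_{ij}=\sum_c\tau_{ijc}p_c$ is a linear form in $p$ with nonnegative coefficients. In particular, the graph of the chain does not depend on $p$. We use two consequences of the matrix tree theorem [5]. Both are derived for coins in [11, Section IV and Appendix], and the derivation uses only the property of $P_{ij}$ just stated.

*Fact 1 (from the Markov chain tree theorem):* For an $n$-state FSE,
$$\pi_j^p=f_j(p)/g(p),\qquad g=\sum_j f_j>0,$$
where the $f_j$ are homogeneous polynomials of degree $n-1$ with nonnegative coefficients. In particular, $\pi^p$ is continuous in $p$.

*Fact 2:* Let $A$ be a set of states whose complement can be reached from every state. The expected time to leave $A$ from a given state of $A$ is $U(p)/V(p)$, where $U$ and $V$ are homogeneous polynomials with nonnegative coefficients, of degrees $|A|-1$ and $|A|$, respectively.

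We say that $M'$ *simulates* $M$ if there is a stochastic matrix $R$, independent of $p$, such that the long-run distributions $\mu$ of $M'$ and $\pi$ of $M$ satisfy $\mu R=\pi$ for all $p$. Give state $\ell$ of $M'$ the estimate $\sum_jR_{\ell j}\eta_j$. By convexity of the square error, $M'$ then dominates $M$.

Our upper bounds on mixing times come from the following lemma, which is proved in the Appendix. For a reversible chain with stationary distribution $\mu$, the *flow* on an edge $e=\{i,j\}$ is $F(e)=\mu_iP_{ij}$.

*Lemma 1:* Consider an irreducible reversible chain with $P_{ii}\ge1/2$ for all $i$. Fix a state $o$, choose a path $\Gamma_i$ from each state $i$ to $o$, and let

$$H=\sum_i\mu_i\sum_{e\in\Gamma_i}\frac1{F(e)} .$$

Then the mixing time is at most $16H+2$.

Our lower bounds on the number of states come from the next lemma. It says that a small set which is easy to leave under one distribution cannot hold the machine too firmly under another. Define

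$$\rho(p,p^*)=\max_c\frac{p_c}{p_c^*}\cdot\max_c\frac{p^*_c}{p_c}.$$

For two coins, this is the ratio of the larger odds to the smaller.

*Lemma 2:* Let $A$ be a set of states of an FSE. If $\pi^{p^*}(A)=1/2$ and $T(p^*)<\infty$, then for every $p$,

$$1-\pi^p(A)\ \ge\ \frac1{5\,T(p^*)\,\rho(p,p^*)^{|A|}} .$$

*Proof:* Write $T=T(p^*)$ and $\rho=\rho(p,p^*)$. Under $p^*$, from any state, the chain is outside $A$ after $T$ steps with probability at least $1/4$. Hence the expected time to leave $A$ is at most $4T$.

Let $u=\max_c p_c/p_c^*\ge1$ and $v=\max_c p_c^*/p_c$. The polynomials of Fact 2 satisfy $U(p)\le u^{|A|}U(p^*)$ and $V(p)\ge v^{-|A|}V(p^*)$. Under $p$, the expected time to leave $A$ is therefore at most $4T\rho^{|A|}$. Successive visits to the complement of $A$ are thus separated by at most $1+4T\rho^{|A|}\le5T\rho^{|A|}$ steps on average. Kac's formula for mean return times gives the result. ∎

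## III. A Fast Linear FSE

We return to coins and write $x=p/q$. Our aim is the following result.

*Theorem 1:* Every FSE with $n\ge2$ states is simulated and dominated by a linear probabilistic FSE with at most $2n-2$ states and $T(p)\le256(n-1)^2/r$ for all $0<p<1$.

Given positive weights $b_0,\dots,b_{N-1}$, define the *counter with weights $b$* on the states $0,\dots,N-1$ as follows. On input one it moves from $\ell$ to $\ell+1$ with probability $\frac12\min(1,b_{\ell+1}/b_\ell)$. On input zero it moves from $\ell$ to $\ell-1$ with probability $\frac12\min(1,b_{\ell-1}/b_\ell)$. Otherwise, or if the move would leave the range, it stays put. This is the universal linear FSE of [11] at half speed. With $B(x)=\sum_\ell b_\ell x^\ell$, detailed balance gives

$$\mu_\ell=\frac{b_\ell x^\ell}{B(x)},\qquad F(\{\ell,\ell+1\})=\tfrac12\min(p\mu_\ell,\,q\mu_{\ell+1}).\tag{1}$$

The counter mixes quickly for *every* coin, provided that each state is reasonably likely for *some* coin.

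*Lemma 3:* Suppose that for each $\ell$ there is an $x_\ell>0$ with $b_\ell x_\ell^\ell\ge B(x_\ell)/\lambda$. Then $T(p)\le32\lambda N/r$ for all $p$.

*Proof:* The ratio
$$\frac{\mu_\ell}{\mu(\ge\ell)}=\frac{b_\ell}{\sum_{j\ge\ell}b_jx^{j-\ell}}$$
is nonincreasing in $x$, so it is at least $1/\lambda$ when $x\le x_\ell$. In the same way, $\mu_\ell/\mu(\le\ell)\ge1/\lambda$ when $x\ge x_\ell$. For every $x$, therefore,

$$\mu_\ell\ge\lambda^{-1}\min\{\mu(\le\ell),\mu(\ge\ell)\}.$$

Let $m_\ell=\min\{\mu(\le\ell),\mu(>\ell)\}$. Both $\mu_\ell$ and $\mu_{\ell+1}$ are at least $m_\ell/\lambda$. By (1), the flow on $\{\ell,\ell+1\}$ is at least $rm_\ell/(2\lambda)$.

Apply Lemma 1 with $o$ a median of $\mu$. The states whose paths to $o$ use the edge $\{\ell,\ell+1\}$ have total probability $m_\ell$. Hence $H\le2\lambda(N-1)/r$, and $16H+2\le32\lambda N/r$. ∎

The main step is to show that every polynomial with nonnegative coefficients divides one of less than twice its degree that satisfies this hypothesis with a small $\lambda$.

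*Lemma 4:* Let $Z(x)=\sum_{i=0}^da_ix^i$, where $d\ge1$, all $a_i\ge0$, and $a_0,a_d>0$. Define

$$w_i=\inf_{s>0}\frac{Z(s)}{s^{\,i+1/2}}\quad(0\le i<d),\qquad W(x)=\sum_{i=0}^{d-1}w_ix^i,$$

and let $B(x)=Z(x)W(x)=\sum_{\ell=0}^{2d-1}b_\ell x^\ell$. Then for each $\ell$ there is an $x_\ell>0$ with

$$b_\ell x_\ell^\ell\ge \frac{B(x_\ell)}{4d}>0 .$$

*Proof:* Fix $x>0$. Let $Y$ and $Y'$ be independent, each equal to $i$ with probability $a_ix^i/Z(x)$. For $y\in\mathbb Z+\frac12$, put $\omega(y)=w_{y-1/2}\,x^y/Z(x)$ if $0<y<d$, and $\omega(y)=0$ otherwise.

For $0<y<d$, replacing $s$ by $sx$ in the definition of $w_i$ gives
$$\omega(y)=\inf_{s>0}E\,s^{Y-y}.$$
The expectation equals 1 at $s=1$. It is at least $\Pr(Y>y)$ for $s\ge1$ and at least $\Pr(Y<y)$ for $s\le1$. Hence

$$\min\{\Pr(Y<y),\Pr(Y>y)\}\le\omega(y)\le1 .\tag{2}$$

This also holds for $y$ outside $(0,d)$, where the minimum is zero. Since $a_0,a_d>0$, it shows that every $w_i$ is positive.

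Let $h=\ell+\frac12$. From the definitions,

$$b_\ell x^{h}=Z(x)^2\,E\,\omega(h-Y),\qquad x^{1/2}B(x)=Z(x)^2\sum_y\omega(y)\le d\,Z(x)^2 .$$

It is therefore enough to find an $x$ for which $E\,\omega(h-Y)\ge1/4$.

The number $h/2$ lies in $(0,d)$ and is not an integer. As $x$ runs from 0 to $\infty$, $\Pr(Y<h/2)$ passes continuously from 1 to 0. Choose $x$ so that

$$\Pr(Y<h/2)=\Pr(Y>h/2)=\tfrac12 .$$

By (2), we then have $\omega(y)\ge\Pr(Y'<y)$ for $y<h/2$, and $\omega(y)\ge\Pr(Y'>y)$ for $y>h/2$. Thus

$$E\,\omega(h-Y)\ge\Pr(Y>h/2,\ Y+Y'<h)+\Pr(Y<h/2,\ Y+Y'>h).$$

Exchange the names of $Y$ and $Y'$ in the second term. Both events are now contained in $\{Y>h/2>Y'\}$. They partition that event, because the integer $Y+Y'$ cannot equal $h$. The right side is therefore $\Pr(Y>h/2>Y')=1/4$. ∎

*Proof of Theorem 1:* By Fact 1, the long-run probabilities of the given FSE are

$$\pi_j=\frac{Z_j(x)}{Z(x)},\qquad Z_j(x)=\sum_{i=0}^da_{ij}x^i,\qquad Z=\sum_jZ_j=\sum_{i=0}^d a_ix^i,\tag{3}$$

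with $a_{ij}\ge0$ and $d\le n-1$. After canceling a power of $x$ and lowering $d$ if necessary, we may assume that $a_0,a_d>0$. If $d=0$, then $\pi$ does not depend on $p$, and one state suffices.

Otherwise, take the counter with the $2d$ weights of Lemma 4. Lemma 3, with $\lambda=4d$ and $N=2d$, gives $T(p)\le256d^2/r$. Define

$$R_{\ell j}=\frac1{b_\ell}\sum_ia_{ij}w_{\ell-i},$$

where $w_i=0$ outside $0\le i<d$. This matrix is stochastic, and by (1),

$$\sum_\ell\mu_\ell R_{\ell j}=\frac{Z_j(x)W(x)}{Z(x)W(x)}=\pi_j .$$

The counter thus simulates the given FSE, and it dominates that FSE when given the estimates described in Section II. ∎

The added states are needed only for exactness. If an additive loss $\delta$ is acceptable, they can be traded for a factor of order $1/\delta$ in time.

*Proposition 1:* Let $0<\delta\le1$. For every $n$-state FSE with estimates in $[0,1]$ and error $\sigma^2(p)$, there is a linear FSE with at most $n$ states, error at most $\sigma^2(p)+\delta$, and $T(p)\le128n^2/(\delta r)$ for all $p$.

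*Proof:* Start from (3), where we may assume $d\ge1$. For $0\le i\le d$, let $c_i=\inf_{s>0}Z(s)/s^i$. As in (2),

$$\min\{\Pr(Y\le i),\Pr(Y\ge i)\}\le c_ix^i/Z(x)\le1 .$$

Use the counter with weights $b_i=a_i+\delta c_i/(d+1)$. Then $Z\le B\le(1+\delta)Z$. Each $i$ is a median of $Y$ for some $x$, and at that $x$ we have $b_ix^i/B(x)\ge\delta/(4n)$. Lemma 3 gives the time bound.

Let state $i$ estimate $\sum_ja_{ij}\eta_j/a_i$, or $1/2$ if $a_i=0$. By convexity, the terms $a_i$ of the weights contribute at most $\sigma^2(p)$ to the error. The remaining terms contribute at most $\delta$. ∎

The proof of Theorem 1 used only the form (3), so it also applies to the sampling problem of [13], [14].

*Corollary 1:* Let $m\ge1$, and let finitely many polynomials $f_j(p)=\sum_{i=0}^ma_{ij}p^iq^{m-i}$ be given, with all $a_{ij}\ge0$ and not all zero. Using auxiliary randomness and tosses of the unknown coin, one can produce the outcome $j$ with probability exactly $f_j(p)/\sum_{j'}f_{j'}(p)$. The expected number of tosses is $O(m^2\log(m+1)/r)$, with an absolute constant.

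*Proof:* Build the counter of Theorem 1, which has $N\le2m$ states. Run copies of it from all states, with the same tosses and the same uniform random numbers. At each step a copy either stays or moves one place in the direction of the toss, so the order of the copies is preserved.

After $t=\lceil\log_2(4N)\rceil T(p)$ steps, the expected distance between the two extreme copies is at most $2N/(4N)=1/2$. All copies have then met with probability at least $1/2$, so the expected coalescence time is at most $2t$. Monotone coupling from the past [15] returns an exact sample from $\mu$, with an expected number of tosses at most a constant times the expected coalescence time. It does not require knowledge of $p$. Apply $R$ to this sample. ∎

## IV. The Lower Bounds

In this section we show that neither bound in Theorem 1 can be improved. The competing FSE is not assumed to be linear or reversible, and it need only compete in mean-square error.

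*Theorem 2:* Let $n\ge3$, $K\ge1$, $\xi>1$, and $\varepsilon=1/(1+\xi)$. There is an $n$-state linear FSE, with error $\sigma^2(p)$, that has the following property. Any $N$-state FSE whose error is at most $K\sigma^2(p)$ throughout $[\varepsilon,1-\varepsilon]$ satisfies

$$T(p^*)\ge\frac{\xi^{\,n-1-N/2}}{40K}$$

for some $p^*\in[\varepsilon,1-\varepsilon]$. If $\varepsilon\le\kappa=1/(10\sqrt K)$, then $p^*$ can be taken in $[\kappa,1-\kappa]$.

Taking $K=1$ and $\xi\to\infty$ shows that $2n-3$ states permit no bound on the mixing time over $[0.1,0.9]$ in terms of $n$. Taking $\xi=3$ gives the exponential bound stated in Section I.

*Proof:* Let $m=n-1$. Use the counter with $b_0=b_m=1$ and all other weights equal to $\xi^{-m}/m$. State 0 estimates $\varepsilon$, and every other state estimates $1-\varepsilon$. For $\varepsilon\le p\le1/2$, formula (1) and symmetry give

$$1-\mu_0^{p}=1-\mu_m^{1-p}\le2(p/q)^m .\tag{4}$$

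In particular, $\sigma^2$ is at most $2\xi^{-m}(1-2\varepsilon)^2$ at both $\varepsilon$ and $1-\varepsilon$.

Let $\pi$ be the long-run distribution of the competing FSE. Let $A_0$ be its set of states with estimates below $1/2$, and let $A_1$ be the remaining states. An estimate on the wrong side of $1/2$ has square error at least $(1-2\varepsilon)^2/4$. Hence

$$1-\pi^\varepsilon(A_0)\le8K\xi^{-m},\qquad1-\pi^{1-\varepsilon}(A_1)\le8K\xi^{-m}.\tag{5}$$

If $\xi^m\le16K$, the claimed bound is less than 1 and there is nothing to prove. Otherwise, (5) and continuity give a $p^*\in(\varepsilon,1-\varepsilon)$ at which $A_0$ and $A_1$ both have probability $1/2$.

Write the odds of $p^*$ as $\xi^s$, where $|s|<1$, and assume that $T(p^*)<\infty$. Lemma 2, applied to the two inequalities in (5), yields

$$40K\,T(p^*)\ge\xi^{\,m-(1+s)|A_0|},\qquad40K\,T(p^*)\ge\xi^{\,m-(1-s)|A_1|}.$$

Take the geometric mean of these with weights $(1-s)/2$ and $(1+s)/2$. Since $|A_0|+|A_1|=N$, we obtain

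$$40K\,T(p^*)\ge\xi^{\,m-(1-s^2)N/2}\ge\xi^{\,m-N/2}.$$

It remains to locate $p^*$ when $\varepsilon\le\kappa$. By (4) and $m\ge2$, the value of $\sigma^2$ at $\kappa$ and at $1-\kappa$ is at most
$$\kappa^2+2\kappa^2/(1-\kappa)^2<3.5\kappa^2 .$$
The competing error at these two points is thus at most $0.035$. There, an estimate on the wrong side of $1/2$ costs at least $0.16$. Hence $\pi^\kappa(A_0)>1/2>\pi^{1-\kappa}(A_0)$, and $p^*$ may be chosen between $\kappa$ and $1-\kappa$. ∎

The bound on time holds however much memory is allowed.

*Theorem 3:* Let $n\ge2$ and $0<p_1\le1/2$. There are an $n$-state linear FSE and a number $p_0\in[e^{-10/(n-1)}p_1,\,p_1)$ such that every FSE dominating it satisfies

$$\max\{T(p_0),T(p_1)\}\ge\frac{(n-1)^2}{400\,p_1}.$$

*Proof:* Let $m=n-1$, let $x_1$ be the odds of $p_1$, and let $p_0$ have odds $x_0=e^{-10/m}x_1$. Then $p_0$ lies in the stated range. The derivative of $p$ with respect to its log-odds is $pq$, which increases on $(0,1/2]$. Hence $\Delta=p_1-p_0\le10p_1q_1/m$.

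Use the counter with $b_0=1$, $b_m=(x_0x_1)^{-m/2}$, and very small intermediate weights. State 0 estimates $p_0$, and the other states estimate $p_1$. The odds between states $m$ and 0 are $e^{-5}$ under $p_0$ and $e^5$ under $p_1$. If the intermediate weights are small enough, the error is at most $\Delta^2/64$ at both points.

Under either coin, a dominating FSE therefore has its estimate on the wrong side of $(p_0+p_1)/2$ with long-run probability at most $1/16$. Let $t=\max\{T(p_0),T(p_1)\}$, which we may assume finite. The distributions of the state at time $t$ under the two coins are at distance at least
$$1-2\left(\tfrac1{16}+\tfrac14\right)=\tfrac38 .$$
This state is a randomized function of $t$ tosses. By Pinsker's inequality and the $\chi^2$ bound on relative entropy,

$$\frac9{32}\le t\,D(p_0\|p_1)\le\frac{t\Delta^2}{p_1q_1}\le\frac{100\,t\,p_1}{m^2}.\qquad∎$$

## V. Larger Alphabets

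We now let the input have $k$ letters. Estimates are vectors, and the error is the squared Euclidean distance from $p$. We first show that slow convergence is still avoidable.

*Theorem 4:* Let $k,n\ge2$. Every $n$-state FSE on $k$ letters is simulated and dominated by a probabilistic FSE with at most $(kn+1)^{k-1}$ states that satisfies, for every $p$ with positive coordinates,

$$T(p)\le34k\,(kn+1)^{3(k-1)}\,r^{-(k+1)} .$$

*Proof:* We use multi-index notation, with $|\alpha|$ the sum of the coordinates and inequalities between vectors read coordinatewise. Let $m=n-1$. Write the polynomials of Fact 1 as $f_j=\sum_\alpha a_{\alpha j}p^\alpha$ and $g=\sum_{\alpha\in S}a_\alpha p^\alpha$, with $a_\alpha>0$ on $S$. Then $|S|\le n^{k-1}$. On the convex hull $Q$ of $S$, define the continuous concave function

$$h(z)=\max\Big\{\sum_\alpha\lambda_\alpha\ln a_\alpha:\ \lambda_\alpha\ge0,\ \sum_\alpha\lambda_\alpha\alpha=z\Big\}.$$

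The constraints force $\sum\lambda_\alpha=1$, because $|\alpha|=|z|=m$.

For $\ell\in\{k-1,k\}$ and an integer vector $\beta$ with $|\beta|=\ell m+k$, put

$$\varphi_\ell(\beta)=\max\{e^{\ell h(z)}:z\in Q,\ \ell z\le\beta\},$$

with value zero if there is no such $z$. Call a maximizing $z$ a *witness* for $\beta$. Let $W=\sum_\beta\varphi_{k-1}(\beta)p^\beta$ and $B=gW=\sum_{|\gamma|=kn}b_\gamma p^\gamma$. We claim that

$$\varphi_k(\gamma)\le b_\gamma\le|S|\,\varphi_k(\gamma).\tag{6}$$

For the upper bound, consider a nonzero term $a_\alpha\varphi_{k-1}(\gamma-\alpha)$ of $b_\gamma$, with witness $z$. The point $z'=(\alpha+(k-1)z)/k$ lies in $Q$ and satisfies $kz'\le\gamma$. By concavity, the term is at most $e^{kh(z')}\le\varphi_k(\gamma)$.

For the lower bound, let $z$ be a witness for $\gamma$. The linear program defining $h(z)$ has $k$ equations, so it has an optimal solution with at most $k$ nonzero entries. One of them, say $\lambda_\alpha$, is at least $1/k$. Removing weight $1/k$ from it gives a point $z'\in Q$ with
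$$kz=\alpha+(k-1)z',\qquad kh(z)\le\ln a_\alpha+(k-1)h(z').$$
Thus $\varphi_k(\gamma)\le a_\alpha\varphi_{k-1}(\gamma-\alpha)\le b_\gamma$, which proves (6).

The states of the new FSE are the vectors $\gamma$ with $b_\gamma>0$. Their number $N$ is at most $(kn+1)^{k-1}$. On reading the letter $c$, the machine picks a letter $c'$ uniformly at random. It then moves to $\gamma'=\gamma+e_c-e_{c'}$ with probability $\frac12\min(1,b_{\gamma'}/b_\gamma)$, where $e_c$ is a unit vector. This chain is reversible with respect to $\mu_\gamma=b_\gamma p^\gamma/B(p)$, and

$$F(\{\gamma,\gamma'\})\ge\frac r{2k}\min(\mu_\gamma,\mu_{\gamma'}).\tag{7}$$

We next construct paths for Lemma 1. For $z\in Q$, let

$$\psi(z)=e^{kh(z)}p^{kz}/B(p),\qquad C(z)=\{\gamma\in\mathbb Z^k:|\gamma|=kn,\ \gamma\ge kz\}.$$

The function $\psi$ is log-concave. Since $|\gamma-kz|=k$, the bounds (6) give

$$\mu_\gamma\ge r^k\psi(z)\ \text{ if }\gamma\in C(z),\qquad\mu_\gamma\le|S|\psi(z)\ \text{ if $z$ is a witness for }\gamma.\tag{8}$$

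Each $C(z)$ is a translated discrete simplex and is connected by the moves of the chain. The vector with coordinates $\lfloor kz_c\rfloor+1$ has sum at most $kn$, so some point of $C(z)$ exceeds $kz$ strictly in every coordinate. That point lies in $C(z')$ for all $z'\in Q$ near $z$. It follows that the union of the sets $C(z)$ along any segment in $Q$ is connected.

Let $o$ maximize $\mu$. Given a state $\gamma$, join a witness for $\gamma$ to a witness for $o$ by a segment. By (8) and log-concavity, $\psi\ge\mu_\gamma/|S|$ along the segment. Hence there is a simple path from $\gamma$ to $o$ on which every state has probability at least $r^k\mu_\gamma/|S|$. In particular, the chain is irreducible. By (7),
$$H\le2kN^2|S|\,r^{-(k+1)},$$
and Lemma 1 gives the time bound.

Finally, the stochastic matrix $R_{\gamma j}=\sum_\alpha a_{\alpha j}\varphi_{k-1}(\gamma-\alpha)/b_\gamma$ satisfies $(\mu R)_j=f_jW/(gW)=\pi_j$. ∎

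For three letters, Theorem 4 uses $O(n^2)$ states and has mixing time $O(n^6/r^4)$. We now show that this many states are needed. The idea is that a slow machine can share one long test among many different estimates, whereas Lemma 2 makes a fast machine pay for the test once per estimate.

*Theorem 5:* Let $C\ge1$ be an integer, $D=8C+20$, $n\ge4D$, and $T_0\ge1$. There is an $n$-state linear FSE on three letters with the following property. Every FSE that dominates it, and has $T(p)\le T_0r^{-C}$ for all $p$ with positive coordinates, has at least $n^2/(64D)$ states.

The number $T_0$ may depend on $n$ in any way. The proof uses distributions very near the boundary of the simplex.

*Proof:* Use the coordinates $s=\ln(p_1/p_3)$ and $t=\ln(p_3/p_2)$. Let
$$J=\lceil n/(4D)\rceil,\qquad L=n-1-2(J-1)D,$$
so that $L\ge n/4\ge D$. The states of the slow FSE are the $n$ lattice points $(u,v)$ on the U-shaped path

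$$(0,(J-1)D)\to(0,0)\to(L,0)\to(L,(J-1)D).$$

Each state has a positive weight. A step along the path may increase $u$ only on letter 1, decrease $u$ or increase $v$ only on letter 3, and decrease $v$ only on letter 2. A permitted step from weight $b$ to weight $b'$ is taken with probability $\frac12\min(1,b'/b)$. By detailed balance, the long-run probability of $(u,v)$ is proportional to its weight times $e^{us+vt}$.

For $1\le i\le J$, put

$$t_i=4^i\Lambda,\qquad s_i=Dt_i/L\le t_i,\qquad\text{where }\Lambda=n+\ln(360\,nT_03^C).$$

For $\nu\in\{0,1\}$, let $p^{\nu,i}$ be the distribution with $s=(2\nu-1)s_i$ and $t=t_i$. Mark the state $(\nu L,(i-1)D)$, and give it the estimate $p^{\nu,i}$ and the weight $\exp(-D\sum_{\ell=2}^it_\ell/2)$. Up to a common additive term, the logarithm of its long-run probability is

$$\nu Ls+D\sum_{\ell=2}^i(t-t_\ell/2).$$

At $t=t_i$, the quantity $t-t_\ell/2$ is at least $t_i/2$ for $\ell\le i$ and at most $-t_i$ for $\ell>i$. Also $Ls_i=Dt_i$. Under $p^{\nu,i}$, every other marked state therefore has probability at most $e^{-Dt_i/2}$. Give the unmarked states weights so small that the same holds for them at all $2J$ of these distributions, and let their estimates be any probability vectors. Then

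$$\sigma^2(p^{\nu,i})\le2n\,e^{-Dt_i/2}.$$

Now consider an FSE as in the statement, with long-run distribution $\pi$. Let $A_{\nu,i}$ be its set of states whose estimates are within a factor of two of $p^{\nu,i}$ in every coordinate. Such an estimate determines $s$ and $t$ to within $\ln4$. Since $\Lambda\ge n$, the $2J$ sets $A_{\nu,i}$ are disjoint.

On the segment $I_i=\{t=t_i,\ |s|\le s_i\}$ we have $r\ge e^{-2t_i}/3$. Under $p^{\nu,i}$, a state outside $A_{\nu,i}$ thus has square error at least $e^{-4t_i}/36$. Domination gives

$$1-\pi^{p^{\nu,i}}(A_{\nu,i})\le72n\,e^{-(D/2-4)t_i}<\tfrac12 .\tag{9}$$

At the other end of $I_i$, the set $A_{1-\nu,i}$ has probability greater than $1/2$, so $A_{\nu,i}$ has probability less than $1/2$. Hence $A_{\nu,i}$ has probability exactly $1/2$ at some $p^*\in I_i$. At this point,

$$T(p^*)\le T_03^Ce^{2Ct_i},\qquad\rho(p^{\nu,i},p^*)\le e^{2s_i}.$$

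Combining (9) with Lemma 2 and taking logarithms, we find that

$$\begin{aligned}2s_i|A_{\nu,i}|&\ge(D/2-4-2C)t_i-\ln(360\,nT_03^C)\\&\ge(2C+5)t_i=Dt_i/4 .\end{aligned}$$

Thus $|A_{\nu,i}|\ge L/8$, and the total number of states is at least $JL/4\ge n^2/(64D)$. ∎

## VI. Remarks

Most work on finite-memory estimation concerns the worst-case long-run error; see the survey [4]. For a coin, the optimal order is $1/n$ [11], [16], and it is attained by deterministic machines as well [3]. Theorem 1 is of a different kind. It preserves the error of an arbitrary machine at every $p$, including points where that error is exponentially small.

The slow convergence of the Hellman–Cover machines prompted studies of tests with a finite number of samples [6], [7]. Those papers treat two given hypotheses. Counters with extra states have also been used to remove randomization from tests [9], [17], and the example in Section I belongs to that tradition. For derandomization, the number of extra bits depends on the hypotheses and is unbounded in general [2]. We know of no earlier result that bounds the memory needed to speed up an arbitrary FSE.

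Finite automata that generate rational functions of $p$ were studied by Mossel and Peres [14]. Lattice chains driven by a die, and their use with coupling from the past, are taken from [13]. The bounds in [13] can be made uniform in $p$ but depend on the coefficients, while Corollary 1 is uniform in the coefficients. Stumpf-Fétizon and Gonçalves [18] obtain polynomial cost by another method when the target odds factor into simple terms.

The infimum defining $w_i$ is the Chernoff bound for a coefficient, also known as a capacity [8]. Filling a bottleneck by changing weights is the idea behind multicanonical sampling [1]. Here the change must be a polynomial factor, so that it can be undone without knowing $p$. The lower bound in (6) is a standard Carathéodory argument.

The following questions remain open.

1) Determine the number of states needed in Theorem 4 for $k\ge4$. In particular, must the exponent of $n$ grow with $k$?
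2) Determine the cost of polynomial mixing time for three letters when $p$ is confined to a compact subset of the open simplex.
3) Decide whether every deterministic $n$-state FSE for a coin is dominated by a deterministic FSE with $O(n)$ states and mixing time polynomial in $n$ and $1/r$.
4) Theorems 2 and 5 concern convergence from every initial state. Decide whether they persist when exponential convergence is required only from the designated start state.

## Appendix
### Proof of Lemma 1

The argument is standard. The two identities below, for the Green function and for the mean hitting time, can be found in [12, Chapters 9 and 10]. We may assume that there are at least two states.

Let $\tau$ be the time at which the chain first reaches $o$, and let $G(i,j)$ be the expected number of visits to $j$ before $\tau$ when the chain starts at $i$. Regard the flows as conductances. Then
$$G(i,j)\le G(j,j)=\mu_j\mathcal R(j,o),$$
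where $\mathcal R$ is effective resistance. Deleting edges cannot decrease resistance, so $\mathcal R(j,o)\le\sum_{e\in\Gamma_j}1/F(e)$. Summing over $j$ gives $E_i\tau\le H$ for every $i$.

Next,

$$\sum_{t\ge0}\left(\frac{P^t(o,o)}{\mu_o}-1\right)=\sum_i\mu_iE_i\tau\le H .$$

The chain is reversible and $P_{ii}\ge1/2$, so its eigenvalues are nonnegative. The terms on the left are therefore nonnegative and nonincreasing. By the Cauchy–Schwarz inequality and reversibility,

$$4\|P^t(o,\cdot)-\mu\|^2\le\frac{P^{2t}(o,o)}{\mu_o}-1\le\frac H{2t}.$$

Take $t=\lceil8H\rceil$. From $o$, the distance to $\mu$ is at most $1/8$ at time $t$ and at all later times. From any state, the chain reaches $o$ by time $t$ with probability at least $7/8$, by Markov's inequality. Hence the distance at time $2t\le16H+2$ is at most $1/4$ from every state. ∎
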